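\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\x}{\boldsymbol{x}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\vt}{\boldsymbol{t}}
\newcommand{\vu}{\boldsymbol{u}}
\newcommand{\veps}{\boldsymbol{\varepsilon}}
\newcommand{\veta}{\boldsymbol{\eta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\mU}{\mathscr{U}}
\newcommand{\mA}{\mathscr{A}}
\newcommand{\mT}{\mathscr{T}}
\newcommand{\mQ}{\mathscr{Q}}
\newcommand{\we}{\widetilde{w}}

\title{Separating Focused Width from Detectability:\\ A First-Moment Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

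\begin{document}
\maketitle

\begin{abstract}
In the fake detection model of Mendelson, Paouris and Vershynin~\cite{MPV}, an adversary sees $\X\sim N(0,\boldsymbol{I}_n)$ and then adds to it a vector from a dilate of a given set. Huang~\cite{Huang} proved that, for origin-symmetric sets with
\[
\{-1,1\}^n\subset\mT_n\subset(2\Z+1)^n,
\]
the focused width and the detectability radius satisfy $\we(\mT_n)/r(\mT_n)\gtrsim\sqrt{\log n}$. This refuted a conjecture of~\cite{MPV}.

We give a shorter proof, which uses neither a concentration inequality nor convexity. Our testing function is a positive product $L$ with $L(\x)L(\x+r\vt)\ge1$ for every admissible $\vt$. Both error probabilities are then at most $\E L(\X)$, and this mean is computed exactly in one line. The resulting error bound is smaller than the one in~\cite{Huang}. The same argument recovers the results of~\cite{Huang} for non-Gaussian data.
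\end{abstract}

\section{Introduction}

A forger who starts from real data can tailor the forgery to that data. Classical Gaussian detection theory does not allow for this: in minimax testing~\cite{Baraud}, sparse mixture detection~\cite{DJ}, combinatorial testing~\cite{ABDL} and general mean shift detection~\cite{APV}, the signal is chosen by an outsider who cannot see the noise. Mendelson, Paouris and Vershynin~\cite{MPV}, and concurrently Smirnov~\cite{Smirnov}, studied an insider who can.

In their model, the genuine sample is $\X\sim N(0,\boldsymbol{I}_n)$. A nonempty set of tricks $\mT\subset\R^n$ and a scale $r>0$ are given. After looking at $\X$, the adversary picks $\vt\in\mT$ and reports $\X+r\vt$. A test is a measurable acceptance region $\mA\subset\R^n$, and the adversary can pass it exactly when $\X$ lies in $\mA-r\mT=\{\x-r\vt:\x\in\mA,\ \vt\in\mT\}$. The scale $r$ is called \emph{detectable} if some test satisfies
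\begin{equation}\label{eq:detectable}
\Prob\{\X\notin\mA\}\le0.1,
\qquad
\Prob\{\X\in\mA-r\mT\}\le0.1,
\end{equation}
and the \textbf{\textit{detectability radius}} is
\begin{equation}\label{eq:radius}
r(\mT):=\sup\{r>0: r\text{ is not detectable}\}.
\end{equation}
It is positive, because for fixed $\vt$ the law of $\X+r\vt$ tends to that of $\X$ in total variation as $r\to0$. Our sets of tricks are countable, so $\mA-r\mT$ is always measurable.

For highly symmetric sets, $r(\mT)$ is determined in~\cite{MPV} by a rescaled Gaussian width. For general sets, the candidate proposed there is the \textbf{\textit{focused width}}.

\begin{definition}\label{def:width}
A set $\mU\subset\R^n$ \emph{hits} $\mT$ if for each $\vt\in\mT$ there is $\vu\in\mU$ with $\langle\vt,\vu\rangle\ge1$. Put $w(\mU):=\E\sup_{\vu\in\mU}\langle\X,\vu\rangle$ and
\[
\we(\mT):=\inf\{w(\mU):\ \mU=-\mU,\ \mU\text{ hits }\mT\}.
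\]
\end{definition}

Theorem~5.3 of~\cite{MPV} gives $r(\mT)\lesssim\we(\mT)$ for origin-symmetric $\mT$, and the reverse inequality was conjectured in the same paper. Huang~\cite[Theorem~1]{Huang} showed that it fails, by a factor of at least $C\sqrt{\log n}$ for large $n$, for all origin-symmetric sets with
\begin{equation}\label{eq:set}
\mQ_n:=\{-1,1\}^n\subset\mT_n\subset(2\Z+1)^n.
\end{equation}
We give a simpler proof of that theorem, in the following explicit form.

\begin{theorem}\label{thm:main}
If $n\ge25$ and $\mT_n$ satisfies~\eqref{eq:set}, then
\[
\frac{\we(\mT_n)}{r(\mT_n)}\ge\pi^{-3/2}\sqrt{\log n}.
\]
\end{theorem}

As in~\cite{Huang}, we bound the width from below and the radius from above. The second bound is the main one, and we know of two earlier arguments for it. Smirnov~\cite{Smirnov} proved that $c/\sqrt{\log n}$ is detectable for the hypercube when $c>\pi$ and $n$ is large. He turns each coordinate into a biased coin that the adversary must flip, computes the bias by Poisson summation, and applies Hoeffding's inequality. Huang replaces the coin by $\cos(\pi x_j/r)$, whose mean is a value of the characteristic function, and applies Hoeffding's inequality to the sum of these cosines.

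We keep Huang's cosines, but we test with a product instead of a sum. With $\nu=\E\cos(\pi X_1/r)$, set
\begin{equation}\label{eq:L}
L_r(\x):=\prod_{j=1}^n\frac{1-\nu\cos(\pi x_j/r)}{\sqrt{1-\nu^2}}.
\end{equation}
The identity $(1-z)(1+z)=1-z^2$ shows that $L_r$ cannot be less than $1$ at both a point and one of its fakes. Each factor has mean $\sqrt{1-\nu^2}$, so the mean of $L_r$ is already small, and no deviation from a mean has to be estimated. For the width, we evaluate the supremum at one chosen vector per orthant, which replaces the support function and Jensen's inequality in~\cite{Huang}.

The devices behind these steps are classical. The width bound is an instance of the comparison of Gaussian and Rademacher averages~\cite[Chapter~4]{LT}, and it splits $\X$ into signs and magnitudes just as~\cite{Huang} does. The function~\eqref{eq:L} is a normalized Riesz product~\cite{Riesz}, and products of affine factors are familiar from testing by betting~\cite{WR}. For $\pm1$-valued coins in place of the cosines, its mean is Chernoff's bound~\cite{Chernoff} for a majority vote. Our contribution is to use this product as the test against an insider.

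Section~\ref{sec:main} contains the whole proof of Theorem~\ref{thm:main}. Section~\ref{sec:nongaussian} applies the same argument to product distributions.

\section{Proof of Main Result}\label{sec:main}

We use two standard Gaussian integrals: $\E|X_1|=\sqrt{2/\pi}$ and $\E\cos(sX_1)=e^{-s^2/2}$.

\subsection{Focused Width}

\begin{lemma}\label{lm:width}
If $\mQ_n\subset\mT_n$, then $\we(\mT_n)\ge\E|X_1|$.
\end{lemma}

\begin{proof}
Let $\mU$ hit $\mT_n$. For each of the finitely many $\veps\in\mQ_n$, fix $\vu(\veps)\in\mU$ with $\langle\veps,\vu(\veps)\rangle\ge1$. Write $X_j=\eta_j|X_j|$. The sign vector $\veta\in\mQ_n$ is independent of the magnitudes, so
\[
w(\mU)\ge\E\langle\X,\vu(\veta)\rangle
=\sum_{j=1}^n\E|X_j|\;\E\big[\eta_ju_j(\veta)\big]
=\E|X_1|\;\E\langle\veta,\vu(\veta)\rangle
\ge\E|X_1|.\qedhere
\]
\end{proof}

\subsection{A Product Detection Test}

Fix $r>0$. Since $\nu=e^{-\pi^2/(2r^2)}$ satisfies $|\nu|<1$, the function $L_r$ in~\eqref{eq:L} is well defined and positive. We accept on
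\[
\mA_r:=\{\x\in\R^n:L_r(\x)<1\}.
\]

\begin{lemma}\label{lm:test}
If $\mT_n\subset(2\Z+1)^n$, then
\[
\Prob\{\X\in\mA_r-r\mT_n\}\le\Prob\{\X\notin\mA_r\}\le(1-\nu^2)^{n/2}.
\]
\end{lemma}

\begin{proof}
For $\vt\in\mT_n$, adding $r\vt$ to $\x$ changes the sign of every cosine in~\eqref{eq:L}. Hence
\[
L_r(\x)\,L_r(\x+r\vt)=\prod_{j=1}^n\frac{1-\nu^2\cos^2(\pi x_j/r)}{1-\nu^2}\ge1.
\]
So $\x+r\vt\in\mA_r$ forces $\x\notin\mA_r$, which gives the first inequality. For the second, $L_r$ dominates the indicator of $\mA_r^c$, and its factors are independent:
\[
\Prob\{\X\notin\mA_r\}\le\E L_r(\X)=\left(\frac{1-\nu^2}{\sqrt{1-\nu^2}}\right)^{n}=(1-\nu^2)^{n/2}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $n\ge25$ and $r\ge\pi\sqrt{2/\log n}$. Then $\nu^2=e^{-\pi^2/r^2}\ge n^{-1/2}$, so
\[
(1-\nu^2)^{n/2}\le e^{-n\nu^2/2}\le e^{-\sqrt n/2}\le e^{-5/2}<0.1.
\]
By Lemma~\ref{lm:test}, every such $r$ is detectable, and thus $r(\mT_n)\le\pi\sqrt{2/\log n}$. By Lemma~\ref{lm:width}, $\we(\mT_n)\ge\sqrt{2/\pi}$. Dividing the two bounds proves the theorem.\qed

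\section{Non-Gaussian Data: The Same Test}\label{sec:nongaussian}

This section is not needed for Theorem~\ref{thm:main}. It shows that the shorter argument also yields Theorem~2 and Corollary~1 of~\cite{Huang}, with unchanged constants.

Let $\mu$ be a probability measure on $\R$ and let $\X\sim\mu^{\otimes n}$. Define $r_{\X}$ and $\we_{\X}$ by using this vector in \eqref{eq:detectable}, \eqref{eq:radius} and Definition~\ref{def:width}. Huang's threshold is
\[
\rho_n:=\inf\left\{\rho>0:\ \left|\E\cos\frac{\pi X_1}{r}\right|\ge\sqrt{\frac{2\log10}{n}}\ \text{ for all }r\ge\rho\right\},
\]
where $\inf\emptyset=\infty$.

\begin{theorem}\label{thm:product}
If $\mu$ is symmetric with finite first moment and $\mT_n$ satisfies~\eqref{eq:set}, then
\[
r_{\X}(\mT_n)\le\rho_n,\qquad\we_{\X}(\mT_n)=\E|X_1|.
\]
\end{theorem}

For Gaussian $\mu$ and $n\ge5$, this gives the bound $r(\mT_n)\le\pi/\sqrt{\log(n/(2\log10))}$ of~\cite{Huang}. For Laplace data, it gives a polynomial gap.

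\begin{corollary}\label{cor:laplace}
If $\mu$ has density $2^{-1/2}e^{-\sqrt2|x|}$, $n\ge5$, and $\mT_n$ satisfies~\eqref{eq:set}, then
\[
\frac{\we_{\X}(\mT_n)}{r_{\X}(\mT_n)}\ge\frac1\pi\left(\sqrt{\frac{n}{2\log10}}-1\right)^{1/2}\gtrsim n^{1/4}.
\]
\end{corollary}

\subsection{Proof of Theorem~\ref{thm:product}}

Give each zero coordinate of $\X$ an independent fair sign. By the symmetry of $\mu$, the sign vector is then independent of the magnitudes, and the proof of Lemma~\ref{lm:width} gives $\we_{\X}(\mT_n)\ge\E|X_1|$. For the opposite inequality we use a two-point set, as in~\cite[Section~5.4]{MPV}. Every trick has $|t_1|\ge1$, so $\{\pm(1,0,\dots,0)\}$ hits $\mT_n$, and its width is $\E|X_1|$.

Now let $r>\rho_n$ and $\nu=\E\cos(\pi X_1/r)$. If $|\nu|<1$, the proof of Lemma~\ref{lm:test} applies unchanged, and both errors are at most $e^{-n\nu^2/2}\le0.1$. If $|\nu|=1$, then $\cos(\pi X_1/r)=\nu$ almost surely, and every trick turns this value into $-\nu$. The test $\{\x:\cos(\pi x_1/r)=\nu\}$ then has both errors equal to zero. In either case $r$ is detectable.\qed

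\subsection{Proof of Corollary~\ref{cor:laplace}}

Here $\E|X_1|=1/\sqrt2$, and $\E\cos(\pi X_1/r)=(1+\pi^2/(2r^2))^{-1}$ increases with $r$. Solving for the threshold gives $\pi^2/(2\rho_n^2)=\sqrt{n/(2\log10)}-1$. The claim now follows from Theorem~\ref{thm:product}.\qed

\section{Summary}

Huang's separation follows from two pointwise inequalities,
\[
\sup_{\vu\in\mU}\langle\X,\vu\rangle\ge\langle\X,\vu(\veta)\rangle,
\qquad
\mathbf 1_{\mA_r-r\mT_n}\le\mathbf 1_{\mA_r^c}\le L_r.
\]
In each case one takes expectations and factors the right-hand side by independence.

The simplification costs nothing quantitatively. Our error bound $(1-\nu^2)^{n/2}$ is smaller than the bound $e^{-n\nu^2/2}$ that~\cite{Huang} obtains from Hoeffding's inequality. One could also avoid Hoeffding's inequality by applying Chebyshev's inequality to the sum of cosines. That suffices for the order $\sqrt{\log n}$, but it needs a variance estimate in addition to the mean, and it gives only an error of order $1/(n\nu^2)$. The product test gives the exponential bound from the mean alone.

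Like the earlier tests, ours relies on the tricks having odd integer coordinates. It does not address the problem of characterizing $r(\mT)$ for general sets.

\end{document}
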